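# Exact Multiresolution Projection in $O(m\log m)$ Operations: Geometric Structure and Algorithmic Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical multiresolution estimators constrain the sum of the residuals over every interval of a grid of $m$ points. Their computation by operator splitting is dominated by the projection onto the resulting polytope, which is defined by $m(m+1)$ inequalities and is usually approximated by Dykstra's algorithm. We show that this projection can be computed exactly with $O(m\log m)$ arithmetic operations, uniformly in the data and the threshold. The method extends to weighted projections, to scale-penalized statistics and to squared residuals. We deduce that one estimator minimizes all separable convex penalties of a natural class, and that the Sobolev-penalized estimator can be computed to high accuracy in time nearly linear in the number of constraints. For images, exact projection is at least as hard as detecting a triangle of positive weight in a dense graph.

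## 1. Introduction

Suppose that a signal $u^0$ is observed through a linear operator $K$ and in the presence of white noise,

$$Y_\nu=(Ku^0)_\nu+\varepsilon_\nu,\qquad \nu\in X=\{1,\dots,m\}.$$

A *statistical multiresolution estimator (SMRE)* in the sense of Frick, Marnitz and Munk [10] is a solution of

$$\inf_u J(u)\quad\text{s.t.}\quad T(Y-Ku)\le q, \tag{1}$$

where $J$ is a convex regularization functional and $q>0$. The classical multiresolution statistic is

$$T(v)=\max_{S\in\mathcal S}\frac1{\sqrt{\#S}}\Big|\sum_{\nu\in S}v_\nu\Big|,$$

with $\mathcal S$ the system of all intervals in $X$.

### 1.1. The Projection Problem

In [10], problem (1) is split into a penalized least squares step and the orthogonal projection $P_{\mathcal C}$ onto $\mathcal C=\{v:T(v)\le q\}$. The projection is approximated by Dykstra's algorithm, because the constraints are numerous and overlap heavily. In the regression example of [10] it takes more than 95% of the computing time, although only intervals of length at most 100 are used.

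This raises a basic question: *does the overlap make the projection difficult, or can it be computed exactly at about the cost of reading the data?* We obtain the following answers.

1. The projection can be computed exactly with $O(m\log m)$ operations (Theorem 2.9). In particular, most of the constraints are never evaluated.
2. For $K=\mathrm{Id}$, the vector $Y-P_{\mathcal C}(Y)$ solves (1) for every $J(u)=\sum_\nu\phi(u_\nu)$ with $\phi$ convex and minimal at zero. It depends on $Y$ in an order preserving way and is nonexpansive in every $\ell_p$-norm (Theorem 3.1).
3. For $K=\mathrm{Id}$ and the Sobolev penalty of [10], a feasible point of (1) with relative error $\epsilon$ is found with $O(m^2\log m\,\log(m/\epsilon))$ operations (Theorem 3.3).
4. For squares in an image, an exact projection of nearly linear cost would solve the weighted triangle problem in nearly quadratic time (Proposition 3.5).

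The first three results depend on the presence of *all* intervals. The long intervals prevent the active constraints from overlapping, and omitting them destroys this structure (Remark 3.2).

### 1.2. Algorithmic Challenges and Related Work

#### 1.2.1. Multiresolution Methods

Interval constraints on the residuals are studied in [5, 6, 9], and their geometry in [19]. The statistic $T$ can be evaluated quickly by convex hull techniques [3], which we borrow in Lemma 2.7. This decides membership in $\mathcal C$, but does not give the projection.

Later computational work has parallelized Dykstra's algorithm [17] or has avoided the projection, which is identified as the bottleneck in [7]. A single cycle of Dykstra's algorithm visits all $\Theta(m^2)$ constraints. The dual of the projection problem is a convex flow problem with $\Theta(m^2)$ arcs, so the general methods of [4] lead to high-accuracy approximations in time $m^{2+o(1)}$. We are not aware of an earlier exact method of subquadratic cost.

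#### 1.2.2. Combinatorial Optimization

A family of sets is *laminar* if any two members are nested or disjoint. Fast algorithms are known when the constraints form a given nested or laminar family [15, 21]. The system $\mathcal S$ is far from laminar. The *active* constraints do form a laminar family, but this family depends on the unknown solution, and the main task is to find it.

The laminarity is the dual form of the no-crossing rule for transport with concave costs [8, 18]. The same four-point inequalities define the polypositroids of Lam and Postnikov [16, Theorem 4.9]. Thus $\mathcal C$, with the coordinate $-\sum_\nu v_\nu$ appended, is the base polytope of a submodular function. Once this is noticed, Theorem 3.1 i) is an instance of Fujishige's principle of lexicographically optimal bases [11].

Reducing a separable problem to threshold problems is also a classical device [11, 13, 14]. Our contribution is to solve all threshold problems of one round in linear total time, and to pass to the exact solution after $O(\log m)$ rounds, whatever the data. As subroutines we use the stack method for concave gap costs [12] and dynamic programming on a tree [15].

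### 1.3. Organization of the Paper

Section 2 describes the active constraints, the threshold test and the projection algorithm. Section 3 treats the consequences for estimation and the case of images. Section 4 lists open problems, and the more technical proofs are collected in Appendix A.

## 2. Computational Methodology

### 2.1. Basic Assumptions and Notation

Let $m\ge2$. We write $(i,j]=\{i+1,\dots,j\}$ and $v(S)=\sum_{\nu\in S}v_\nu$, and denote the indicator of $S$ by $\chi_S$. Products, quotients and scalar functions of vectors are understood pointwise. For $f:\{0,\dots,m\}\to\mathbb R$ with $f(0)=0$ we abbreviate $f(S)=f(\#S)$ and put

$$\mathcal C=\{v\in\mathbb R^m:\ |v(S)|\le f(S)\ \text{ for all }S\in\mathcal S\}.$$

Let $\Delta_\ell=f(\ell)-f(\ell-1)$ for $1\le\ell\le m$, and $\Delta_{m+1}=0$.

**Assumption A.** The function $f$ is strictly increasing and strictly concave, that is,

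$$\gamma:=\min_{1\le\ell\le m}(\Delta_\ell-\Delta_{\ell+1})>0.$$

This is assumed throughout. It implies $\Delta_\ell\ge\gamma$ for $\ell\le m$, and $\kappa:=f(1)/\gamma\ge m$.

**Example 2.1.** In the *classical case* $f(\ell)=q\sqrt\ell$ we have $\gamma\ge q/(4m^{3/2})$, hence $\kappa\le4m^{3/2}$. Adding a concave nondecreasing function does not decrease $\gamma$. Thus $\kappa$ is also polynomial in $m$ for the calibration

$$f(\ell)=q\sqrt\ell+\sqrt{2\ell\log(em/\ell)}$$

of [9] with fixed $q>0$, and for the $\chi^2$-type bound $f(\ell)=\ell+2\sqrt{z\ell}+2z$ $(\ell\ge1)$ with $1\le z\le m$.

Given $y\in\mathbb R^m$ and weights $w_\nu>0$, we seek

$$\hat v=\operatorname*{argmin}_{v\in\mathcal C}\ \sum_{\nu\in X}\frac{(v_\nu-y_\nu)^2}{w_\nu}. \tag{2}$$

An interval is *active* if $|\hat v(S)|=f(S)$, and $\mathcal T$ denotes the family of active intervals. We call $r=(y-\hat v)/w$ the vector of *levels*. The optimality condition for (2) says that $r$ lies in the normal cone $N(\hat v)$ of $\mathcal C$, that is,

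$$r=\sum_{S\in\mathcal T}\lambda_S\chi_S\qquad\text{with }\lambda_S\,\hat v(S)\ge0. \tag{3}$$

An *operation* is an arithmetic operation or comparison of real numbers, or an access to a stored value such as $f(\ell)$. We set $\vartheta=1$ in the classical case and $\vartheta=\log m$ otherwise.

### 2.2. The Active Constraints

Two intervals *cross* if they intersect and neither contains the other.

**Lemma 2.2.** *If $v\in\mathcal C$ and $S,S'$ cross, then*

$$|v(S)|+|v(S')|\le f(S)+f(S')-\gamma.$$

*In particular, $\mathcal T$ is laminar.*

*Proof.* Let $a,b,c\ge1$ be the lengths of the intervals $S\setminus S'$, $S\cap S'$ and $S'\setminus S$. If $v(S)v(S')\ge0$, the left side equals $|v(S\cup S')+v(S\cap S')|$. It is therefore at most $f(a+b+c)+f(b)$, and

$$f(a+b)+f(b+c)-f(a+b+c)-f(b)=\sum_{k=1}^a(\Delta_{b+k}-\Delta_{b+c+k})\ge\gamma.$$

Otherwise the left side equals $|v(S\setminus S')-v(S'\setminus S)|$, which is at most $f(a)+f(c)\le f(S)+f(S')-2\gamma$. ∎

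**Lemma 2.3.** *Let $\mathcal F$ be laminar, let $z=\rho+\sum_{S\in\mathcal F}\lambda_S\chi_S$ with $\rho\in\mathbb R$, and let $g:\mathbb R\to\mathbb R$ be nondecreasing. Then*

$$g(z)=g(\rho)+\sum_{S\in\mathcal F}\lambda_S'\chi_S,$$

*where each $\lambda'_S$ is a nonnegative multiple of $\lambda_S$. In particular, $g(r)\in N(\hat v)$ if $g(0)=0$.*

*Proof.* Put $\rho_S=\rho+\sum_{S'\supseteq S}\lambda_{S'}$ and $\lambda_S'=g(\rho_S)-g(\rho_S-\lambda_S)$. The members of $\mathcal F$ containing a given point form a chain, along which the sum telescopes. The last assertion follows from (3). ∎

### 2.3. A Threshold Test

Our aim in this subsection is to compare the unknown levels with a given number $t$. The tool is a sweep that clips partial sums from left to right and then traces back the constraints responsible for the clipping.

The sweep acts on consecutive intervals $B_j=(p_{j-1},p_j]$, $1\le j\le k$, which we call *blocks*. If $x\in\mathbb R^k$ and $S$ is a union of blocks, then $x(S)$ denotes the sum of the $x_j$ with $B_j\subseteq S$.

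---

**Algorithm 1** (Clipping sweep)

**Require:** blocks $B_1,\dots,B_k$ and numbers $c_1,\dots,c_k$.

**Ensure:** $x\in\mathbb R^k$, a family $\mathcal G$ of intervals with signs $s_S$, and a union $A$ of blocks.

1. Set $V_0=0$. For $j=1,\dots,k$:
   - Compute $L_j=\max_{i<j}\,(V_i-f(p_j-p_i))$ and $U_j=\min_{i<j}\,(V_i+f(p_j-p_i))$.
   - Let $V_j$ be the point of $[L_j,U_j]$ closest to $V_{j-1}+c_j$, and put $x_j=V_j-V_{j-1}$.
   - If $x_j\ne c_j$, put $S_j=(p_i,p_j]$. Here $i$ attains $U_j$ if $x_j<c_j$, and attains $L_j$ if $x_j>c_j$.
2. Set $\mathcal G=\emptyset$. For $j=k,\dots,1$, count the members of $\mathcal G$ that contain $B_j$.
   - If the count is even and $x_j<c_j$, add $S_j$ to $\mathcal G$ with sign $+1$.
   - If the count is odd and $x_j>c_j$, add $S_j$ to $\mathcal G$ with sign $-1$.
3. Let $A$ be the union of the blocks that lie in an odd number of members of $\mathcal G$.

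---

**Lemma 2.4.** *Algorithm 1 is well defined, and the following hold.*

1. *$|x(S)|\le f(S)$ for every interval $S$ that is a union of blocks, and $x(S)=s_Sf(S)$ for $S\in\mathcal G$.*
2. *$\chi_A=\sum_{S\in\mathcal G}s_S\chi_S$.*
3. *$x_j\le c_j$ if $B_j\subseteq A$, and $x_j\ge c_j$ otherwise.*
4. *The algorithm can be carried out with $O(k\vartheta)$ operations.*

*Proof.* By induction, $|V_{j-1}-V_i|\le f(p_{j-1}-p_i)\le f(p_j-p_i)$ for $i<j$. Thus $[L_j,U_j]$ contains $V_{j-1}$, and assertion 1 follows from the choice of $V_j$ and $S_j$.

The proof of Lemma 2.2 uses only intervals whose endpoints are endpoints of $S$ or $S'$. It therefore applies to $x$ and shows that $\mathcal G$ is laminar. When $S_j$ is added, all earlier members end to the right of $p_j$, so each of them contains $S_j$ or is disjoint from it. The count is thus constant on $S_j$, and its parity, viewed as an element of $\{0,1\}$, changes by $s_{S_j}\chi_{S_j}$. This proves assertion 2.

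After index $j$ has been processed in step 2, the count on $B_j$ is odd if $x_j<c_j$ and even if $x_j>c_j$. It does not change later, which gives assertion 3. Assertion 4 is proved in Appendix A. ∎

To test different thresholds in different parts of the grid, we use the active intervals that have already been found. Let $\mathcal L\subseteq\mathcal T$ be a family for which the values $\hat v(S)=\pm f(S)$ are known.

Each $I\in\mathcal L$ defines a *cell*, which is a partition of $I$ into blocks. Its *frozen* blocks are the maximal members of $\mathcal L$ properly contained in $I$. The remaining points of $I$ are *free*, and each forms a block of its own. There is also a *root cell* with $I=X$, whose frozen blocks are the maximal members of $\mathcal L$.

Every point is free in exactly one cell. Two points are free in the same cell if and only if they lie in the same members of $\mathcal L$. Since a laminar family has fewer than $2m$ members, all cells together have fewer than $3m$ blocks.

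To *test a cell at $t\in\mathbb R$*, let $s$ be the sign of $\hat v(I)$. For the root cell, take instead $s=1$ if $t\ge0$ and $s=-1$ if $t<0$. Then run Algorithm 1 on the blocks of the cell with

$$c_j=\begin{cases}s\,\hat v(B_j)&\text{if $B_j$ is frozen},\\ s\,(y_\nu-tw_\nu)&\text{if $B_j=\{\nu\}$ is free}.\end{cases}$$

**Proposition 2.5.** *Let $\nu$ be a free point of the tested cell. Then $s(r_\nu-t)\ge0$ if $\nu\in A$, and $s(r_\nu-t)\le0$ otherwise. Moreover, every $S\in\mathcal G$ is active, with $\hat v(S)=s\,s_Sf(S)$.*

*Proof.* Replacing $(y,t)$ by $(-y,-t)$ if necessary, we may assume $s=1$. Put $z_j=\hat v(B_j)$. Then $c_j-z_j$ vanishes on frozen blocks and equals $w_\nu(r_\nu-t)$ on a free block $\{\nu\}$.

Let $\mathcal F$ consist of the active intervals that lie in $I$ and contain a free point of the cell. By laminarity, each of them is a union of blocks. Every other active interval containing a free point properly contains $I$. Let $\rho$ be the sum of the multipliers in (3) of the active intervals that properly contain $I$, and define on $I$

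$$\tilde r=\rho+\sum_{S\in\mathcal F}\lambda_S\chi_S.$$

This function is constant on blocks and agrees with $r$ at the free points. Put $A'=\{\nu\in I:\tilde r_\nu>t\}$. Lemma 2.3 with $g=\chi_{(t,\infty)}$ gives

$$\chi_{A'}=g(\rho)\chi_I+\sum_{S\in\mathcal F}\lambda'_S\chi_S,\qquad\lambda_S'\,z(S)=|\lambda_S'|f(S).$$

For the root cell we have $\rho=0\le t$, so $g(\rho)=0$. For any other cell we have $z(I)=f(I)$. In both cases Lemma 2.4 (1) yields $x(A')\le z(A')$.

On the other hand, Lemma 2.4 (1) and (2) give

$$x(A)=\sum_{S\in\mathcal G}f(S)\ge\sum_{S\in\mathcal G}s_Sz(S)=z(A). \tag{4}$$

By Lemma 2.4 (3), the set $A$ maximizes $(c-x)(\cdot)$ among all unions of blocks. Altogether,

$$\sum_j(c_j-z_j)_+=(c-z)(A')\le(c-x)(A')\le(c-x)(A)\le(c-z)(A)\le\sum_j(c_j-z_j)_+ .$$

Hence equality holds throughout. Equality in the last step is the assertion on the levels. Equality in (4) is the assertion on $\mathcal G$. ∎

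### 2.4. The Projection Algorithm

Since $|\hat v_\nu|\le f(1)$, every level lies in a known bracket $[\alpha_\nu,\beta_\nu]$. We shrink these brackets by testing all cells once per round. The number $e_\nu=w_\nu(\beta_\nu-\alpha_\nu)$ measures the remaining uncertainty about $\hat v_\nu$.

---

**Algorithm 2** (Exact projection)

**Require:** $y\in\mathbb R^m$, positive weights $w$, and $f$.

**Ensure:** the solution $\hat v$ of (2).

1. Set $\mathcal L=\emptyset$, $\alpha=(y-f(1))/w$ and $\beta=(y+f(1))/w$.
2. While $\sum_\nu e_\nu>\gamma/4$, perform the following round.
   - In each cell having a free point with $e_\nu>0$, choose a median $t$ of the midpoints $(\alpha_\nu+\beta_\nu)/2$ of its free points, weighted by $e_\nu$.
   - Test the cell at $t$. Intersect the bracket of each free point with the half-line given by Proposition 2.5.
   - When all these cells have been tested, add the families $\mathcal G$ to $\mathcal L$.
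3. Put $\tilde v=y-w(\alpha+\beta)/2$ and compute a laminar family $\mathcal F\supseteq\mathcal T$ by Lemma 2.7.
4. Solve (2) with only the constraints in $\mathcal F$ by Lemma 2.8.

---

**Lemma 2.6.** *Step 2 ends after $O(\log\kappa)$ rounds of $O(m\vartheta)$ operations each. At that point $\|\tilde v-\hat v\|_1\le\gamma/8$.*

*Proof.* By Proposition 2.5, the relations $\mathcal L\subseteq\mathcal T$ and $\alpha\le r\le\beta$ are preserved. The error bound then follows from the stopping rule.

Let $E$ be the sum of $e_\nu$ over the free points of a cell. The test divides these points into a class with $r_\nu\ge t$ and a class with $r_\nu\le t$. In the first class, every bracket with midpoint at most $t$ loses at least half of its length. In the whole cell, such brackets carry weight at least $E/2$. The new weight of the first class is therefore at most $3E/4$, and the same holds for the second.

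By Lemma 2.4 (2), points of different classes are free in different cells after the round. After $n$ rounds, each cell thus has weight at most $2mf(1)(3/4)^n$. At most $m$ cells have free points, so the loop ends once $(4/3)^n\ge8m^2\kappa$. As $\kappa\ge m$, this takes $O(\log\kappa)$ rounds.

Weighted medians are found in linear time. The cells are rebuilt, and duplicates in $\mathcal L$ removed, by bucket sorting the endpoints. The tests of one round involve fewer than $3m$ blocks, so Lemma 2.4 (4) gives the cost. ∎

Distinct levels can be arbitrarily close, so further rounds need not identify $\mathcal T$ quickly. The margin $\gamma$ in Lemma 2.2 makes this unnecessary, because even the *almost* active intervals cannot cross.

**Lemma 2.7.** *Given $\tilde v$ with $\|\tilde v-\hat v\|_1\le\gamma/8$, a laminar family of intervals $\mathcal F\supseteq\mathcal T$ can be computed with $O(m\log m)$ operations.*

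The last step is the dual of a total variation problem on a tree, and the following result is essentially contained in [15, Section 4.2]. Both lemmas are proved in Appendix A.

**Lemma 2.8.** *If $\mathcal S$ is replaced by a given laminar family of intervals, then (2) can be solved exactly with $O(m\log m)$ operations.*

**Theorem 2.9.** *For all $y\in\mathbb R^m$ and all positive weights, Algorithm 2 returns the exact solution of (2). It uses $O(m\log m)$ operations if $f(\ell)=q\sqrt\ell$, and $O(m\log m\log\kappa)$ operations for any $f$ satisfying Assumption A. The implied constants are absolute.*

*Proof.* Since $\mathcal F\supseteq\mathcal T$, relation (3) shows that $\hat v$ satisfies the optimality conditions of the problem in step 4. By strict convexity it is the only solution of that problem. The cost follows from Lemmas 2.6–2.8 and Example 2.1. ∎

**Remark 2.10.** For all intervals in one dimension, Theorem 2.9 makes the projection step of the splitting method in [10] exact, for any $J$ and $K$. The weights also cover the standardized constraints $T(v/b)\le q$, $b>0$, which are used there for Poisson data. One solves (2) with data $y/b$ and weights $b^{-2}$, and multiplies the result by $b$.

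## 3. Applications

In Sections 3.1 and 3.2 we take $K=\mathrm{Id}$ and $w=1$, and write $R=\mathrm{Id}-P_{\mathcal C}$.

### 3.1. Separable Regularization

If only singletons are constrained, then $R$ is soft thresholding. Its main properties persist for the system of all intervals.

**Theorem 3.1.**

*i) Let $\phi:\mathbb R\to\mathbb R$ be convex and minimal at $0$. Then $\hat u=R(Y)$ minimizes $\sum_\nu\phi(u_\nu)$ subject to $Y-u\in\mathcal C$.*

*ii) If $Y\le Y'$, then $R(Y)\le R(Y')$. For all $Y,Y'$ and $1\le p\le\infty$,*

$$\|R(Y)-R(Y')\|_p\le\|Y-Y'\|_p .$$

*Proof.* i) Choose subgradients $g(t)\in\partial\phi(t)$ with $g(0)=0$. Then $g$ is nondecreasing, so $g(\hat u)\in N(Y-\hat u)$ by Lemma 2.3. For every feasible $u$,

$$\sum_\nu\phi(u_\nu)-\sum_\nu\phi(\hat u_\nu)\ge\langle g(\hat u),(Y-\hat u)-(Y-u)\rangle\ge0 .$$

ii) The preimages under $P_{\mathcal C}$ of the relatively open faces of $\mathcal C$ partition $\mathbb R^m$ into finitely many convex sets. On each of them $R$ is affine. Its linear part is the orthogonal projector $\Pi$ onto the span of the indicators of the active intervals.

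By laminarity, this span is generated by indicators of disjoint sets, namely the sets of free points of the non-root cells for $\mathcal L=\mathcal T$. Thus $\Pi$ averages over each of these sets and vanishes elsewhere. Its entries are nonnegative, and its row and column sums are at most one.

Following the continuous map $R$ along the segment from $Y'$ to $Y$ gives $R(Y)-R(Y')=M(Y-Y')$, where $M$ is a convex combination of such projectors. Both assertions follow. ∎

A single run of Algorithm 2 therefore gives a multiscale Dantzig selector ($\phi=|\cdot|$) that is also optimal for every other $\ell_p$-penalty. On the event $\varepsilon\in\mathcal C$, the inequality $\sum\phi(\hat u_\nu)\le\sum\phi(u^0_\nu)$ holds for all $\phi$ as above simultaneously.

**Remark 3.2.** Part i) fails if the long intervals are omitted. Let $m=3$ and $q=1$, and keep only the lengths one and two. At $v=2^{-1/2}(1,1,1)$ the normal cone is generated by $(1,1,0)$ and $(0,1,1)$. For $Y=v+(1,2,1)$, the minimizer of $\sum u_\nu^2$ is therefore $(1,2,1)$. It does not minimize $\sum u_\nu^4$, because $(1,8,1)$ is not in the cone.

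Theorem 2.9 can still be used for systems truncated at length $L$. Every interval of length at most $L$ lies in a window of one of the $L$ shifted partitions of $X$ into windows of length $L$, shortened at the boundary. Dykstra's algorithm can thus be run with $L$ sets instead of $L(L+1)/2$. In the example of [10] this means 100 sets instead of 5050.

### 3.2. Non-parametric Regression

Consider the classical case with the penalty

$$J(u)=TV_2(u)=\frac12\sum_{\nu<m}(u_{\nu+1}-u_\nu)^2,$$

and let $\hat u$ be a solution of (1).

**Theorem 3.3.** *For all $Y$, $q>0$ and $0<\epsilon<1$, one can compute with $O(m^2\log m\,\log(m/\epsilon))$ operations a vector $u$ such that*

$$T(Y-u)\le q,\qquad J(u)\le(1+\epsilon)J(\hat u),\qquad J(u-\hat u)\le\epsilon J(\hat u).$$

Up to logarithmic factors, the whole estimator costs as much as one pass through its constraints. The constraint holds exactly, so $J(u)\le(1+\epsilon)J(u^0)$ whenever $T(\varepsilon)\le q$. The proof is given in Appendix A.

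### 3.3. Squared Residuals

The second statistic studied in [10] leads to the intersection of cylinders

$$\mathcal C^{(2)}=\Big\{v:\sum_{\nu\in S}v_\nu^2\le f(S)\ \text{ for all }S\in\mathcal S\Big\}.$$

Although this set is not a polytope, one weighted projection and $m$ square roots suffice.

**Corollary 3.4.** *Let $y$ have no zero entry, and let $x$ solve (2) with data $y^2$ and weights $y^2$. Then $x>0$, and the orthogonal projection of $y$ onto $\mathcal C^{(2)}$ is $\operatorname{sign}(y)\sqrt x$.*

*Proof.* The levels are $r=1-x/y^2$. By Lemma 2.3, the indicator of $Z=\{r\ge1\}=\{x\le0\}$ belongs to $N(x)$. If $\nu\in Z$, comparison with $f(1)\chi_{\{\nu\}}\in\mathcal C$ gives $f(1)\le x(Z)\le0$, which is impossible. Hence $x>0$ and $r<1$.

The function $g(t)=(1-t)^{-1/2}-1$ is increasing on an interval containing $0$ and all levels. Extend it monotonically from that interval to $\mathbb R$. Lemma 2.3 gives $g(r)=\sum_S\lambda_S\chi_S$, where the sum runs over the intervals with $x(S)=f(S)$ and $\lambda_S\ge0$. The vector $v=y\sqrt{1-r}$ satisfies $v^2=x$ and

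$$y-v=g(r)\,v=\sum_S\lambda_S\chi_Sv .$$

These are the optimality conditions for the projection onto $\mathcal C^{(2)}$. ∎

### 3.4. Images

Now let $\mathcal C$ be defined by $|v(S)|\le\sqrt{\#S}$ for all squares $S$ in an $m\times m$ image. The union of two overlapping squares is usually not a square, and Lemma 2.2 fails. In fact $\Theta(m^3)$ constraints can be active at one point, which leads to the following obstruction.

**Proposition 3.5.** *Given real $k\times k$ matrices $W^1,W^2,W^3$, one can construct with $O(k^2)$ operations an image $y$ of side $4k+1$ such that $P_{\mathcal C}(y)\ne y$ if and only if*

$$W^1_{ij}+W^2_{jl}+W^3_{il}>0\quad\text{for some }i,j,l.$$

The proof in Appendix A adapts to the normalized statistic the encoding of triangles by subarrays from [1]. No algorithm of nearly quadratic cost is known for this triangle problem, which is subcubically equivalent to all-pairs shortest paths [20]. The proposition is a reduction and not an unconditional lower bound. It does not concern approximate projections.

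## 4. Conclusion and Outlook

In one dimension, the projection onto all multiresolution constraints costs only a logarithmic factor more than reading the data. Concavity of the bound $f$ makes the active intervals laminar, and a clipping sweep compares all levels with a threshold at once. Strict concavity then turns an approximation of polynomial accuracy into the exact solution.

Our bounds count exact real operations. We have not studied rounding errors or measured running times. It remains open whether $O(m)$ operations suffice, whether the dependence on $\kappa$ can be removed for general concave $f$, and whether truncated systems of intervals admit an exact projection of nearly linear cost.

## Appendix A. Proofs

**Proof of Lemma 2.4 (4).** We compute the $U_j$ by the stack method of [12]. The $L_j$ are treated in the same way with $-V$ in place of $V$.

Put $\varphi_i(\xi)=V_i+f(\xi-p_i)$. For $i<j$, the difference $\varphi_i-\varphi_j$ decreases on the integers $\xi\in[p_j,m]$. Hence there is $\tau_{ij}\in\mathbb R\cup\{\infty\}$ such that, for these $\xi$,

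$$\varphi_i(\xi)\le\varphi_j(\xi)\iff\xi\ge\tau_{ij}.$$

In general $\tau_{ij}$ is found by bisection with $O(\log m)$ operations. In the classical case let $h=p_j-p_i$ and $D=(V_j-V_i)/q$, so that $D^2\le h$. Then $\tau_{ij}=\infty$ if $D\le0$, and otherwise

$$\tau_{ij}=p_j+\Big(\frac{h-D^2}{2D}\Big)^2 .$$

We keep a stack of indices, increasing from bottom to top, along which the times $\tau$ of consecutive pairs strictly decrease. Let $i<i'$ denote the two top entries, when there are two.

- Before pushing $j$, remove $i'$ as long as $\tau_{i'j}\ge\tau_{ii'}$. At every future $\xi$, one of $\varphi_i$ and $\varphi_j$ is then at most $\varphi_{i'}$.
- Before evaluating $U_j$, remove $i'$ as long as $p_j\ge\tau_{ii'}$. From then on $\varphi_i\le\varphi_{i'}$.

After the second loop, $p_j$ is smaller than all times on the stack, so the top entry attains $U_j$. Each index is pushed and removed at most once. Thus step 1 costs $O(k\vartheta)$.

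In step 2, the members of $\mathcal G$ containing the current block are nested and can be kept on a stack. Steps 2 and 3 therefore cost $O(k)$. ∎

**Proof of Lemma 2.7.** Let

$$\mathcal N=\{S\in\mathcal S:|\tilde v(S)|\ge f(S)-\gamma/8\}.$$

Then $\mathcal T\subseteq\mathcal N$. Every $S\in\mathcal N$ satisfies $|\hat v(S)|\ge f(S)-\gamma/4$, so $\mathcal N$ is laminar by Lemma 2.2. Membership in $\mathcal N$ is tested in constant time from the partial sums $\tilde V_j=\tilde v((0,j])$. It suffices to list $O(m\log m)$ candidates that include $\mathcal T$, and to keep those in $\mathcal N$.

Put $\theta_\ell=(\Delta_\ell+\Delta_{\ell+1})/2$. Then $\Delta_n-\theta_\ell\ge\gamma/2$ for $n\le\ell$, and $\Delta_n-\theta_\ell\le-\gamma/2$ for $n>\ell$. Consequently,

$$f(\ell')-f(\ell)\le\theta_\ell(\ell'-\ell)-\gamma/2\qquad(\ell'\ne\ell).$$

Let $S=(i,j]$ have length $\ell$ and satisfy $\hat v(S)=f(\ell)$. For every interval $S'$ of length $\ell'\ne\ell$,

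$$\tilde v(S')-\tilde v(S)\le f(\ell')-f(\ell)+\gamma/8<\theta_\ell(\ell'-\ell).$$

Apply this to the intervals that share their right or their left endpoint with $S$. It follows that $i$ is the unique minimizer of $\tilde V_n-\theta_\ell n$ over $n<j$, and that $j$ is the unique maximizer over $n>i$.

Now bisect $\{0,\dots,m\}$ recursively. Suppose a set $Q$ is split into its left and right halves $Q_1$ and $Q_2$. For every $1\le\ell<\#Q$, list the interval $(i,j]$ formed by a minimizer $i\in Q_1$ and a maximizer $j\in Q_2$ of $\tilde V_n-\theta_\ell n$. Every active interval with positive sum is listed at the split that separates its endpoints.

The abscissae $n$ and the slopes $\theta_\ell$ are already sorted. All minimizers and maximizers for $Q$ are therefore found in $O(\#Q)$ operations, by constructing and traversing the lower convex hull of the points $(n,\tilde V_n)$ over $Q_1$ and the upper hull over $Q_2$. The total cost is $O(m\log m)$. Repeating the procedure for $-\tilde v$ lists the active intervals with negative sum. ∎

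**Proof of Lemma 2.8.** Order $\mathcal F$ as a forest by inclusion, and let $S^\circ$ be the set of points of $S$ that lie in none of its children. From the leaves upward define

$$h_S(t)=\sum_{\nu\in S^\circ}(y_\nu-tw_\nu)+\sum_{S'\text{ child of }S}\bar h_{S'}(t),\qquad\bar h_S=\max\{-f(S),\min\{h_S,f(S)\}\}.$$

These functions are continuous, piecewise affine and nonincreasing. They are positive near $-\infty$ and negative near $+\infty$. Hence $Z_S=\{t:|h_S(t)|\le f(S)\}$ is a nonempty closed interval, possibly unbounded.

From the roots downward, let $\rho_S$ be the point of $Z_S$ closest to $\rho_S^+$. Here $\rho_S^+$ is the value assigned to the parent of $S$, or $0$ if $S$ is maximal. Put $v_\nu=y_\nu-\rho_Sw_\nu$ on $S^\circ$, and $v_\nu=y_\nu$ outside $\bigcup\mathcal F$. Induction from the leaves gives

$$v(S)=h_S(\rho_S)=\bar h_S(\rho_S^+).$$

Thus $v$ is feasible. Moreover, $v(S)=f(S)$ if $\rho_S>\rho_S^+$, and $v(S)=-f(S)$ if $\rho_S<\rho^+_S$. Since

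$$(y-v)/w=\sum_{S\in\mathcal F}(\rho_S-\rho_S^+)\chi_S,$$

the optimality conditions hold.

Store each function by its two extreme affine pieces and by its kinks with their changes of slope. The kinks are kept in a mergeable double-ended priority queue, for instance two linked binomial heaps. Addition of functions merges queues. Passing from $h_S$ to $\bar h_S$ removes kinks from both ends, inserts at most two, and yields $Z_S$. As $\#\mathcal F<2m$, there are $O(m)$ queue operations in total, each of cost $O(\log m)$. ∎

**Proof of Theorem 3.3.** Let $\mathbf 1=\chi_X$, and let $\mathcal D\subset\mathbf 1^\perp$ be the polytope obtained by subtracting from each feasible $u$ its mean. Since $J$ ignores constants, it suffices to minimize $J$ over $\mathcal D$ and to recover a feasible representative. We first show that the projection onto $\mathcal D$ costs $O(m\log m)$.

Fix $y$. By the proof of Theorem 3.1 ii), the continuous function $t\mapsto R(y-t\mathbf 1)_\nu$ has finitely many affine pieces. On each piece it has slope $-1$ if $\nu$ lies in an active interval, and it vanishes otherwise. It also differs from $y_\nu-t$ by at most $q$. Therefore

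$$R(y-t\mathbf 1)_\nu=(a_\nu-t)_+-(t-b_\nu)_+,\qquad y_\nu-q\le a_\nu\le b_\nu\le y_\nu+q .$$

Two runs of Algorithm 2, at $t=\pm(\|y\|_\infty+q)$, determine $a$ and $b$. After sorting these $2m$ numbers we find a $t$ for which $r=R(y-t\mathbf 1)$ has sum zero.

Given $z\in\mathbf 1^\perp$, apply this to $y=Y-z$ and put $u=z+r+t\mathbf 1$. Then $Y-u=P_{\mathcal C}(y-t\mathbf 1)$, so $u$ is feasible and $r\in N(Y-u)$. If $u'$ is feasible with centered version $z'$, then

$$\langle r,z'-(z+r)\rangle=\langle r,u'-u\rangle\ge0.$$

Hence $P_{\mathcal D}(z)=z+r$, with feasible representative $u$.

On $\mathbf 1^\perp$ the Hessian of $J$ has the eigenvalues $4\sin^2(\pi n/2m)$, $1\le n<m$. They lie between $\mu=4/m^2$ and $L=4$. Start from $z_0=\bar z_0=P_{\mathcal D}(0)$ and iterate

$$z_{n+1}=P_{\mathcal D}\big(\bar z_n-\tfrac14\nabla J(\bar z_n)\big),\qquad\bar z_{n+1}=z_{n+1}+\frac{m-1}{m+1}(z_{n+1}-z_n).$$

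This is the accelerated projected gradient method for an $L$-smooth and $\mu$-strongly convex function. By [2, Theorem 10.42], with $\hat z$ the minimizer,

$$J(z_n)-J(\hat z)\le\big(1-\sqrt{\mu/L}\big)^n\Big(J(z_0)-J(\hat z)+\frac\mu2\|z_0-\hat z\|^2\Big).$$

Optimality of $\hat z$ gives, for all $z\in\mathcal D$,

$$\frac\mu2\|z-\hat z\|^2\le J(z-\hat z)\le J(z)-J(\hat z). \tag{5}$$

Also $J(z_0)\le2\|z_0\|^2\le2\|\hat z\|^2\le m^2J(\hat z)$. It follows that

$$J(z_n)-J(\hat z)\le2m^2e^{-n/m}J(\hat z).$$

Take $n=\lceil m\log(2m^2/\epsilon)\rceil$ and let $u$ be the feasible representative of $z_n$. The bound on $J(u)$ is immediate, and the bound on $J(u-\hat u)$ follows from (5). ∎

**Proof of Proposition 3.5.** Index the pixels by $\{-2k,\dots,2k\}^2$. Let $v^0$ be half the sum of the indicators of the two coordinate axes. A square of side $\ell$ satisfies $v^0(S)=\ell$ if it contains the origin, and $0\le v^0(S)\le\ell/2$ otherwise.

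Let $M$ be twice the largest absolute value of an entry of the three matrices. For $1\le i,j,l\le k$ define

$$H_1(i,j)=M+W^1_{ij},\qquad H_2(j+l,j)=M+W^2_{jl},\qquad H_3(i,i+l)=M+W^3_{il},$$

and let these functions vanish elsewhere on $\{0,\dots,2k\}^2$. Taking mixed differences, we obtain an image $h$ on three open quadrants whose sums over

$$[-a,-1]\times[1,e],\qquad[1,b]\times[1,e],\qquad[-a,-1]\times[-c,-1]$$

are $H_1(a,e)$, $H_2(b,e)$ and $H_3(a,c)$, respectively. Put $h=-3M$ at the origin and $h=0$ at all remaining pixels.

A square containing the origin has the form $S=[-a,b]\times[-c,e]$ with $a+b=c+e$. It satisfies

$$h(S)=-3M+H_1(a,e)+H_2(b,e)+H_3(a,c).$$

Set $i=a$, $j=e$ and $l=b-e=c-a$. If all three lie in $\{1,\dots,k\}$, then $h(S)=W^1_{ij}+W^2_{jl}+W^3_{il}$, and every triple arises in this way. Otherwise one of the three terms $H_n$ vanishes and the others are at most $3M/2$, so $h(S)\le0$.

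Finally let $y=v^0+\delta h$ with $\delta=1/(2+2\|h\|_1)$. The perturbation changes each sum by less than $1/2$. The only constraints that $y$ can violate are therefore the upper bounds for squares containing the origin. Such a bound is violated exactly when $h(S)>0$. ∎
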